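\documentclass[pre,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Exact low-dimensional description for spiking networks\\ with quenched, Cauchy-tailed random synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
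Exact firing rate models (FRM) are known for all-to-all coupled Quadratic Integrate-and-Fire (QIF) neurons with Cauchy heterogeneity or Cauchy noise. In the classical models of cortical activity, however, fluctuations are produced by the random wiring of the network itself, and FRM for such networks have relied on approximating or neglecting them. Here we prove that no approximation is needed when the synaptic weights have Cauchy tails. We consider $N$ QIF neurons with Lorentzian initial voltages, each receiving $K$ exponential synapses with frozen random weights. On every bounded time interval, the mean spike count follows a three-variable FRM up to an error that decays as a power of $K$. The weights may be independent, for any $K\le N$, or obey Dale's law, for $K\le N^{1/3}$. The wiring acts on the population as a Cauchy noise whose intensity is proportional to the mean synaptic activity. The neurons may be identical and noiseless. Even then, in the absence of delays, every finite spike pattern is approximately fired by a positive fraction of them, and for suitable parameters the FRM has stable fast oscillations with arbitrarily few spikes per neuron and cycle.
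\end{abstract}

\maketitle

\section{Introduction}

Cortical populations often oscillate much faster than their neurons fire~\cite{Wang2010}. The standard explanation, due to Brunel and Hakim~\cite{BH1999,Brunel2000}, is based on randomly connected networks. Each neuron samples a different set of spike trains, so that its input fluctuates even when the population activity is smooth. These fluctuations are usually treated as white noise, as if the presynaptic spikes were Poissonian. This is an approximation. The wiring is frozen, and the input inherits the temporal structure of the spike trains that generate it~\cite{Dummer2014}. A consistent mean-field theory is therefore an equation for the law of a whole spike train.

Networks of Quadratic Integrate-and-Fire (QIF) neurons admit a much simpler description. With all-to-all coupling and Cauchy heterogeneity, their macroscopic dynamics reduces exactly to a firing rate model (FRM) with a few variables~\cite{Luke2013,MPR2015}. Clusella and Montbri\'o~\cite{CM} showed that the same FRM holds with independent Cauchy white noise, and that it then describes fast rhythms made of rare, irregular spikes (see also~\cite{Pietras2023}). In their network all neurons receive the same recurrent input, and the irregularity is supplied from outside. This leaves open whether an exact FRM can describe a network that generates its own fluctuations.

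Existing FRM for random QIF networks either keep only a static heterogeneity~\cite{diVolo2018} or model the fluctuations as white noise~\cite{Goldobin2021}. The closest work to ours is by T\"onjes, Zheng, Cui and Lindner~\cite{Tonjes2026}. They study pulse-coupled neurons with Cauchy weights, approximate the recurrent input by Cauchy white noise, and apply the FRM of Ref.~\cite{CM}. They note that this neglects both temporal correlations and the dispersion of firing rates, and find good agreement with simulations. For binary units~\cite{Kusmierz2020} and for rate units that filter their input linearly~\cite{Kojima2026}, Cauchy weights are known to close the mean-field theory at the level of one-time distributions. In these works the passage from the finite network to the mean-field theory is assumed. Convergence with heavy-tailed couplings is stated as a conjecture in Ref.~\cite{Touboul2026}, even for rate networks with a bounded Lipschitz nonlinearity.

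In this article we prove that QIF networks with exponential synapses and frozen, Cauchy-tailed weights obey an exact FRM (Theorem~\ref{thm:main}). The result holds on bounded time intervals, for Lorentzian initial voltages and a positive initial synaptic activity. It covers dense and sparse networks with independent weights, and sufficiently sparse networks of excitatory and inhibitory neurons. It requires neither noise, nor heterogeneity, nor a delay. The FRM is the one that the white-noise approximation suggests. What is new is that it is exact, although the inputs are not white.

The proof has two parts. First, we write the spike count of a QIF neuron as an eigenvalue count for an operator that is linear in the weights, with positive coefficients. The average over Cauchy weights can then be computed as in Lloyd's model of a disordered solid~\cite{Lloyd1969}, whatever the presynaptic spike trains are. Second, we remove the dependence between weights and spike trains by enclosing the network between upper and lower bounds that contain no feedback loops.

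\section{Randomly connected populations of QIF neurons}\label{sec:model}

We consider $N$ neurons and measure time in units of the membrane time constant. The membrane potentials and synaptic variables obey
\begin{equation}\label{eq:qif}
\dot V_i=V_i^2+\eta_i+\xi_i(t)+\frac1K\sum_{j\in\partial i}X_{ij}s_j(t),\qquad
\tau\dot s_j=-s_j+\sum_k\delta\big(t-D-t_j^{(k)}\big).
\end{equation}
Neuron $j$ spikes at the times $t_j^{(k)}>0$ at which $V_j$ reaches $+\infty$, and is then reset to $-\infty$. We write $n_j(t)$ for its number of spikes in $(0,t)$. The synaptic time constant is $\tau>0$ and the delay is $D\ge0$. The presynaptic sets $\partial i$ are independent, uniformly chosen subsets of $\{1,\dots,N\}$ of size $K$.

Let $\cC(\zeta)$ be the Cauchy law with center $\re\zeta$ and half-width $\im\zeta\ge0$. The currents $\eta_i$ have law $\cC(\bar\eta+\ii\Delta)$. The noise $\xi_i$ is the derivative of a Cauchy process $\Xi_i$, where $\Xi_i(t)$ has law $\cC(\ii\Gamma t)$. The case $\Delta=\Gamma=0$ of identical, deterministic neurons is included. Initially $s_j(0)=s_0>0$, and $V_i(0)$ has law $\cC(w_0)$, with $w_0=v_0+\ii\pi r_0$ and $r_0>0$. All these variables are independent of each other and of the wiring.

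The weights are drawn once and never change. Their law is that of a fixed random variable $X$ such that, for some $g>0$ and $\beta>0$,
\begin{equation}\label{eq:tail}
\PP(\pm X>x)=\frac{g}{\pi x}+O(x^{-1-\beta})\quad(x\to\infty),\qquad
J:=-\lim_{x\to\infty}\EE\big[X\one_{|X|\le x}\big].
\end{equation}
The tail condition implies that the limit exists, and $J>0$ corresponds to net inhibition. Examples are Cauchy and two-sided Pareto laws, but $X$ need not be symmetric or have a density. Apart from the rate of the error term, Eq.~\eqref{eq:tail} is the classical necessary and sufficient condition for $K^{-1}\sum_jX_{ij}$ to have a nondegenerate limit law~\cite{Feller}. We treat two ensembles.

\begin{itemize}
\item \emph{Independent ensemble}, with $K\le N$. The $X_{ij}$ are independent copies of $X$.
\item \emph{Dale ensemble}, with $K\le N^{1/3}$. Each neuron is independently excitatory with probability $\PP(X>0)$, and inhibitory otherwise. Each synapse carries independent variables $X^E_{ij}$ and $X^I_{ij}$, distributed as $X$ conditioned on $X>0$ and on $X\le0$. Its weight is $X^E_{ij}$ or $X^I_{ij}$ according to the type of neuron $j$.
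\end{itemize}

In both ensembles the excitatory and the inhibitory weights $X_{ij}/K$ onto a neuron have sums of order $\log K$, which cancel to leading order. The strongest synapses are of order one, so the inputs of different neurons do not become equal as $K\to\infty$.

\section{Exact firing rate model}

The FRM for the network~\eqref{eq:qif} is
\begin{equation}\label{eq:frm}
\begin{aligned}
\dot r&=\frac{\Delta+\Gamma+gs}{\pi}+2rv,\\
\dot v&=\bar\eta+v^2-\pi^2r^2-Js,\\
\tau\dot s&=-s+r(t-D),
\end{aligned}
\end{equation}
with initial condition $(r_0,v_0,s_0)$ and $r(t)=0$ for $t<0$. For $g=D=0$ this is the model of Ref.~\cite{CM}. A term like $gs$ also appears in all-to-all networks with one Cauchy coupling constant per neuron~\cite{MPR2015}, and formally setting $\tau=D=\Delta=0$ gives the approximate equations of Ref.~\cite{Tonjes2026}. We write $R(t)=\int_0^tr$.

\begin{theorem}\label{thm:main}
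Consider the network of Sec.~\ref{sec:model}, in either ensemble. There is $c>0$, depending only on $\beta$, with the following property. For every $T>0$ there is $K_0$ such that, for all $K\ge K_0$ and all $N$ allowed in the ensemble,
\begin{equation}\label{eq:main}
\PP\bigg(\sup_{t\le T}\Big|\frac1N\sum_{i=1}^Nn_i(t)-R(t)\Big|>K^{-c}\bigg)\le K^{-c}.
\end{equation}
Moreover, for each $t$ the empirical distribution of the voltages $V_i(t)$ converges weakly, in probability as $K\to\infty$, to $\cC\big(v(t)+\ii\pi r(t)\big)$.
\end{theorem}

The rest of this section, together with Appendix~\ref{app:stab}, proves the theorem. We fix $T$, take $K$ large, and put $\ell=\log K$. Constants $C$ may depend on $T$ and on the parameters of the model, but not on $K$ or $N$. Exponents $c>0$ depend only on $\beta$. Both may change from line to line. A bar denotes an average over $K$ presynaptic indices. We identify a function $f$ with the measure $f(\sigma)\dd\sigma$, and set
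\[
\|\mu\|_t=\int_{[0,t]}(t-\sigma)\,\dd|\mu|(\sigma).
\]

A neuron with spike count $n$, extended by zero to negative times, has the synaptic variable
\[
\cS n(t)=s_0e^{-t/\tau}+\frac{n(t-D)}{\tau}-\frac1{\tau^2}\int_0^{t-D}e^{-(t-D-\sigma)/\tau}n(\sigma)\,\dd\sigma .
\]
On $[0,T]$ we have $\cS n\ge\cS0\ge s_*:=s_0e^{-T/\tau}$ for every nondecreasing $n\ge0$. With $\cT f(t)=\tau^{-1}f(t-D)+\tau^{-2}\int_0^tf$,
\begin{equation}\label{eq:ST}
|\cS n-\cS n'|\le\cT|n-n'|,\qquad \|\cT f\|_t\le C\|f\|_t .
\end{equation}

\subsection{Spikes as eigenvalues}

We collect the initial voltage $V_0$, the current $I$ and the noise of one neuron in a single \emph{input} $\mu=V_0\delta_0+I+\xi$. Fix $t\le T$. Let $\cH_t$ be the Hilbert space of functions on $[0,t]$ with $\psi(t)=0$ and finite squared norm $\int_0^t|\psi'|^2$. Define an operator $\bB[\mu]$ on $\cH_t$ by
\[
\langle\psi,\bB[\mu]\psi\rangle=\int_{[0,t]}|\psi|^2\,\dd\mu ,
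\]
where the contribution of the noise means $-\int\Xi\,(|\psi|^2)'$.

The operator $\bB[\delta_\sigma]$ is positive, of rank one, and has trace $t-\sigma$. Hence, for a finite measure $\mu$, the trace norm of $\bB[\mu]$ is at most $\|\mu\|_t$, and $\bB[\mu]\ge0$ if $\mu\ge0$. The noise term has operator norm at most $2\sqrt t\,\|\Xi\|_{L^2}$. It is therefore the norm limit of the operators given by piecewise linear interpolations of $\Xi$, and is compact. For $\lambda>0$, let $\cN_\lambda(\mu)$ be the number of eigenvalues of $\bB[\mu]$ larger than $\lambda$. By the min--max principle, $\cN_\lambda$ increases with $\mu$, and
\begin{equation}\label{eq:weyl}
\cN_{\lambda+\lambda'}(\mu+\mu')\le\cN_\lambda(\mu)+\cN_{\lambda'}(\mu'),\qquad
\cN_\lambda(\mu)\le\|\mu\|_t/\lambda ,
\end{equation}
where the second bound is for finite measures.

\begin{lemma}\label{lem:count}
A QIF neuron with input $\mu$ fires $n(t)=\cN_1(\mu)$ spikes in $(0,t)$. Moreover
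\begin{equation}\label{eq:lyap}
n(T)\le\Theta+\Big(T\int_0^T|I|\Big)^{1/2},
\end{equation}
where $\Theta$ depends only on the noise and has finite moments of all orders.
\end{lemma}

\begin{proof}
Put $\rho=\exp(-2\int\Xi)$. The solution of the QIF equation is $V=\Xi-\varphi'/\varphi$, where
\[
(\rho\varphi')'+\rho(\Xi^2+I)\varphi=0,\qquad\varphi(0)=1,\quad\varphi'(0)=-V_0 .
\]
The spikes are the zeros of $\varphi$. The substitution $\psi=\sqrt\rho\,\chi$ gives
\[
\langle\psi,(1-\bB[\mu])\psi\rangle=\int_0^t\rho\big[|\chi'|^2-(\Xi^2+I)|\chi|^2\big]-V_0|\chi(0)|^2 .
\]
By Sturm's oscillation theorem~\cite{Hartman}, the number of negative directions of this form equals the number of zeros of $\varphi$ in $(0,t)$. This proves the first claim.

Without noise, Lyapunov's inequality~\cite{Hartman} says that $\int|I|\ge4/\theta$ over an interspike interval of length $\theta$. Summing over the intervals gives $4(n-1)^2\le T\int_0^T|I|$ when $n\ge1$. We apply this to the first term of $\cN_1(\mu)\le\cN_1(2V_0\delta_0+2I)+\cN_1(2\xi)$, and take $\Theta=1+\cN_1(2\xi)$ at $t=T$. After its first spike, a neuron driven by $2\xi$ is a renewal process with positive intervals, so $\Theta$ has all moments.
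\end{proof}

In particular, for a fixed realization of the finite network, the largest spike count is at most a constant times $(1+\max_jn_j)^{1/2}$. Spikes cannot accumulate, and Eqs.~\eqref{eq:qif} have a global solution.

\subsection{Averaging over Cauchy weights}

A \emph{Cauchy input} is a finite sum $\mu=\mu_0+\sum_kZ_k\mu_k+\theta\xi$. Here $\theta\ge0$, the real measure $\mu_0$ and the measures $\mu_k\ge0$ are deterministic, and the $Z_k$ have laws $\cC(z_k)$ and are independent of each other and of $\xi$. All measures consist of an atom at $0$ and a density. The \emph{complex mean} of the input is
\[
\hat\mu=\mu_0+\sum_kz_k\mu_k+\ii\theta\Gamma=:\hat V_0\delta_0+\hat I .
\]
We call $\hat\mu$ \emph{sectorial} if $|\re\hat\mu|\le\kappa\im\hat\mu$ as measures, where we fix
\[
\kappa=\frac{|v_0|}{\pi r_0}+\frac{|\bar\eta|}{s_*\min(g,1)}+\frac{|J|}{g}+2 .
\]
Sectorial measures form a convex cone.

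\begin{lemma}\label{lem:lloyd}
For a Cauchy input with sectorial complex mean,
\begin{equation}\label{eq:lloyd}
\EE\,\cN_1(\mu)=\Psi_t(\hat\mu):=-\frac1\pi\im\log\det\big(1-\bB[\hat\mu]\big)=\frac1\pi\int_0^t\im w ,
\end{equation}
where $w$ solves $\dot w=w^2+\hat I$ with $w(0)=\hat V_0$, and is finite on $[0,t]$. For any two sectorial measures,
\begin{equation}\label{eq:lip}
|\Psi_t(\hat\mu)-\Psi_t(\hat\mu')|\le C\|\hat\mu-\hat\mu'\|_t .
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat\bB=\bB[\hat\mu]$. Its numerical range lies in the sector $|\re\zeta|\le\kappa\im\zeta$, so
\begin{equation}\label{eq:res}
\|(x-\hat\bB)^{-1}\|\le\sqrt{1+\kappa^2}/x\qquad(x>0).
\end{equation}
Thus the Fredholm determinant~\cite{Simon} does not vanish on the cone. We use the continuous logarithm that is zero at $\hat\mu=0$. Its derivative in a direction $\nu$ is $-\Tr[(1-\hat\bB)^{-1}\bB[\nu]]$, and integrating along a segment proves Eq.~\eqref{eq:lip}.

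The next step is Lloyd's argument~\cite{Lloyd1969}. Let $\im\lambda<0$. Since $\bB[\mu_k]\ge0$, the resolvent $(\lambda-\bB[\mu])^{-1}$ is bounded and holomorphic as the $Z_k$ range over the closed upper half-plane. Poisson's formula in each variable gives
\[
\EE\,(\lambda-\bB[\mu])^{-1}=(\lambda-\hat\bB)^{-1}.
\]
To include the noise, we replace $\Xi$ by a piecewise linear interpolation, whose slopes are independent with law $\cC(\ii\Gamma)$, and pass to the limit. By Eq.~\eqref{eq:res} and Stieltjes inversion, the averaged spectral measure of $\bB[\mu]$ has density $\pi^{-1}\im(x-\hat\bB)^{-1}$ on $x>0$. Taking the trace,
\[
\EE\,\cN_1(\mu)=\frac1\pi\int_1^\infty\im\Tr\big[(x-\hat\bB)^{-1}-x^{-1}\big]\dd x
=\frac1\pi\int_1^\infty\im\,\partial_x\log\det(1-\hat\bB/x)\,\dd x=\Psi_t(\hat\mu).
\]

Finally, the reproducing kernel of $\cH_t$ is $t-\max(\sigma,\sigma')$. Its determinant at points $\sigma_1<\dots<\sigma_k$ is $(\sigma_2-\sigma_1)\cdots(\sigma_k-\sigma_{k-1})(t-\sigma_k)$. Therefore the Fredholm series of $\det(1-\hat\bB)$ coincides with the Picard series for $\varphi(t)$, where
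\[
\varphi''+\hat I\varphi=0,\qquad\varphi(0)=1,\quad\varphi'(0)=-\hat V_0 .
\]
The same holds at all earlier times, so $\varphi$ has no zeros. Replacing $\hat\mu$ by its multiples between $0$ and $1$ shows that our logarithm of $\varphi$ is continuous in time. Setting $w=-\varphi'/\varphi$ gives the last equality in Eq.~\eqref{eq:lloyd}.
\end{proof}

Put $z=-J+\ii g$. Consider a neuron that receives prescribed signals $s_l\ge s_*$ through independent weights of law $\cC(z)$. Its input has complex mean $\hat\mu[\bar s]$, where
\[
\hat\mu[f]:=w_0\delta_0+\bar\eta+\ii(\Delta+\Gamma)+zf
\]
is sectorial for every $f\ge s_*$. Its mean spike count therefore depends on the signals only through their average. This is the mechanism behind the closure. The law of the input does depend on the individual signals, but the neuron tests its input only against the nonnegative functions $|\psi|^2$. Positivity plays a similar role for the linear filters of Ref.~\cite{Kojima2026}.

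With $w=v+\ii\pi r$, Eqs.~\eqref{eq:frm} give $r>0$ and
\begin{equation}\label{eq:fix}
s=\cS R,\qquad R(t)=\Psi_t(\hat\mu[s]).
\end{equation}
Hence $R(t)\le C(1+\int_0^tR)$ by Eq.~\eqref{eq:lip}. So $s$ stays bounded on bounded intervals, and by Lemma~\ref{lem:lloyd} the FRM has a global solution.

\subsection{Uncertain presynaptic signals}

In the network, the signals that reach a neuron depend on its own weights, and we will know them only up to upper and lower bounds. We also have to pass from Cauchy weights to the law of $X$.

Couple $X$ to a variable $Z$ of law $\cC(z)$ by taking equal quantiles. By Eq.~\eqref{eq:tail}, the quantiles at levels $u$ and $1-u$ differ by $O(1+u^{\beta-1})$ as $u\to0$. Thus $Y=X-Z$ satisfies $\EE|Y|^p<\infty$ for some $p\in(1,2]$ depending only on $\beta$, and $\EE Y=0$ by the definition of $J$. We set $\varepsilon=K^{-(p-1)/100}$.

Fix $t\le T$ and bounded deterministic functions $s_*\le s_l^-\le s_l^+$, for $l=1,\dots,K$. Define
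\[
d_l=s_l^+-s_l^-,\qquad S_l=1+\|s_l^+\|_t,\qquad\omega=\|\bar s^+-s\|_t+\|\bar s^--s\|_t ,
\]
where $s$ is the solution of the FRM. Let $(X_l,Z_l)$ be independent copies of $(X,Z)$, and let $V_0,\eta,\xi$ be independent of them and distributed as in Sec.~\ref{sec:model}. With $x_\pm=\max(\pm x,0)$, put
\begin{equation}\label{eq:inputs}
\mu^0=V_0\delta_0+\eta+\xi+\frac1K\sum_lZ_ls_l^-,\qquad
\mu^\pm=V_0\delta_0+\eta+\xi+\frac1K\sum_l\big[X_ls_l^-\pm(X_l)_\pm d_l\big].
\end{equation}
The inputs $\mu^\pm$ are the largest and the smallest ones compatible with $s_l^-\le s_l\le s_l^+$, and $\mu^0$ is a Cauchy input.

\begin{lemma}\label{lem:stab}
Suppose that $\max_lS_l\le K^{3/4}$. There is an event $G$ with $\PP(G^c)\le K^{-c}$ such that, for every random function $f$ with $\|f\|_t\le\varepsilon$,
\[
\EE\big[\one_G\,|\cN_1(\mu^\pm+f)-\cN_1(\mu^0)|\big]\le C(\ell\omega+\varepsilon).
\]
\end{lemma}

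The proof is in Appendix~\ref{app:stab}. The factor $\ell$ reflects the divergence of $\EE|X|$. In an ordinary Gronwall argument it would amplify errors by $K^{CT}$, which would restrict the theorem to short times. Here the norm $\|\cdot\|_t$ carries the weight $t-\sigma$, since a neuron about to fire is insensitive to its input. This will reduce the amplification to $e^{C\sqrt\ell}$.

\subsection{Bounds without feedback}

Set
\[
n_c=\lceil N^{3/5}\rceil,\qquad M=\lfloor K^{1/10}\rfloor,\qquad H=\lceil\log N\rceil .
\]
We work with the \emph{capped network}, in which each neuron transmits only its first $n_c$ spikes. It agrees with the original network on $[0,T]$ if none of its neurons fires $n_c$ times. Until we remove the cap, $n_i$ denotes the spike count in the capped network.

The \emph{row} of neuron $i$ consists of $\partial i$, $V_i(0)$, $\eta_i$, $\xi_i$, and the variables $X_{il}$ (independent ensemble) or $X^E_{il},X^I_{il}$ (Dale ensemble). Rows are independent of each other and of the types. Let $X^*_{il}$ be $|X_{il}|$ in the first ensemble and $|X^E_{il}|+|X^I_{il}|$ in the second.

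A \emph{block} is a set of between $M$ and $2M$ neurons. A triple $(L,A,h)$ is \emph{allowed} if $L$ is a block, $L\subset A\subset\{1,\dots,N\}$, the \emph{depth} $h$ is an integer between $0$ and $3H$, and
\[
|A|\le2(3H+1-h)N^{11/30}.
\]
For each allowed triple we construct functions $n_i^\pm$, $i\in L$, such that
\begin{equation}\label{eq:sandwich}
n_i^-\le\min(n_i,n_c)\le n_i^+ .
\end{equation}
The construction explores the network backwards and never expands again a neuron of the set $A$ already met. It is a worst-case form of the cavity method, modeled on Weitz's tree of self-avoiding walks~\cite{Weitz2006}.

For $h=0$, take $n_i^-=0$ and $n_i^+=n_c$. For $h\ge1$ and $i\in L$, proceed as follows.
\begin{enumerate}
\item Let $U_i=\partial i\cap A$ if this set has at most $K/2$ elements, and $U_i=\partial i$ otherwise. Split $\partial i\setminus U_i$ into blocks $L'$ by a fixed rule.
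\item Let $A'=A\cup L'$ in the independent ensemble, and $A'=A\cup\bigcup_{j\in L}\partial j$ in the Dale ensemble. At most $2N^{11/30}$ neurons are added, so $(L',A',h-1)$ is allowed. It provides bounds $n_l^\pm$ for $l\in L'$. For $l\in U_i$ we put $n_l^\pm=0$ as placeholders. For all $l\in\partial i$, define
\[
s_l^+=\cS n_l^-+\cT(n_l^+-n_l^-),\qquad
s_l^-=\max\big\{\cS0,\ \cS n_l^--\cT(n_l^+-n_l^-)\big\}.
\]
These functions also depend on $i$, which we omit from the notation.
\item Let $\tilde n_i^\pm$ be the spike count of a neuron with initial voltage $V_i(0)$, noise $\xi_i$ and current
\[
\eta_i+\frac1K\sum_{l\in\partial i\setminus U_i}\big[X_{il}s_l^-\pm(X_{il})_\pm d_l\big]\pm b_i,
\qquad b_i=\frac{s_0+n_c/\tau}{K}\sum_{l\in U_i}X^*_{il}.
\]
Finally, set $n_i^\pm=\min(\tilde n_i^\pm,n_c)$.
\end{enumerate}
By induction and Eq.~\eqref{eq:ST}, the current of neuron $i$ in the capped network lies between these two currents. Monotonicity gives $\tilde n_i^-\le n_i\le\tilde n_i^+$, and hence Eq.~\eqref{eq:sandwich}.

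A second induction shows that the bounds for $(L,A,h)$ use only the rows of neurons in $L\cup A^c$ and the types of neurons in $A^c$. Consequently the bounds called in step 2 use no row of $L$ and, in the Dale ensemble, no type of a neuron presynaptic to $L$. Let $\cG$ be the $\sigma$-field generated by the sets $\partial i$, $i\in L$, and by the bounds called in step 2. We obtain three facts.
\begin{enumerate}
\item[(a)] Given the sets $\partial i$, $i\in L$, the bounds for each $(L',A',h-1)$ have their unconditional law.
\item[(b)] Given $\cG$, and for fixed $i\in L$, the weights $X_{il}$ are independent copies of $X$. The variables $V_i(0),\eta_i,\xi_i$ are independent of them, and these variables and the $X^*_{il}$ keep their original laws.
\item[(c)] Given $\cG$, these families are independent for different $i\in L$. In the Dale ensemble this requires the sets $\partial i$ to be disjoint, which fails with probability at most $4M^2K^2/N\le K^{-c}$.
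\end{enumerate}
We attach to each $X_{il}$ its Cauchy partner $Z_{il}$, using extra independent randomness if $X$ has atoms. Let $\mu_i^0$, $\mu_i^\pm$ and $\omega_i$ be the quantities of the previous subsection for neuron $i$, and let $n_i^0$ be the spike count for the input $\mu_i^0$. Then $\tilde n_i^\pm(t)=\cN_1(\mu_i^\pm+f_i^\pm)$ for some functions with $|f_i^\pm|\le2b_i$.

We also need moment bounds. For deterministic $\alpha_l\ge0$,
\begin{equation}\label{eq:frac}
\EE\Big(\frac1K\sum_lX^*_{il}\alpha_l\Big)^{9/10}\le C(\ell\bar\alpha)^{9/10},
\end{equation}
and the same holds with $|Z_{il}|$. Indeed, the terms with $X^*_{il}\le K$ have total mean at most $C\ell\bar\alpha$. By subadditivity of the power, the others contribute at most $CK^{-1/10}\sum_l(\alpha_l/K)^{9/10}\le C\bar\alpha^{9/10}$. Since $\EE|U_i|\le2K|A|/N$, we get
\begin{equation}\label{eq:b}
n_c\,\EE|U_i|/K\le CN^{-1/30}\log N,\qquad\EE\,b_i^{9/10}\le K^{-1/40}.
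\end{equation}

Let $m_h$ be the largest value of $\EE\,n_i^+(T)$ at depth $h$. We have $s_l^+\le C(1+n_l^+(T))$. Equations~\eqref{eq:lyap}, \eqref{eq:frac} and \eqref{eq:b}, with Jensen's inequality, bound the $L^{9/5}(\PP)$ norms of $\tilde n_i^+(T)$ and $n_i^0(T)$ by $C[\ell(1+m_{h-1})]^{1/2}$. In particular $m_h\le m_{h-1}/3+C\ell$. As $m_0\le N$, we conclude that
\begin{equation}\label{eq:mom}
\EE\,\tilde n_i^+(T)^{9/5}+\EE\,n_i^0(T)^{9/5}\le C\ell^{9/5}\qquad(h\ge H+1).
\end{equation}

\subsection{Mean firing rate}

Let $e_h(t)$ be the maximum, over allowed triples of depth $h$ and over both signs, of
\[
\EE\Big|\frac1{|L|}\sum_{i\in L}n_i^\pm(t)-R(t)\Big| .
\]
Take $h\ge H+2$ and $i\in L$. The presynaptic averages $\bar n^\pm$ are convex combinations of block averages at depth $h-1$ and of placeholders. By (a) and Eq.~\eqref{eq:b}, $\EE|\bar n^\pm-R|\le e_{h-1}+K^{-c}$. Also $|\bar s^\pm-s|\le\cT(|\bar n^--R|+\bar n^+-\bar n^-)$, since $s=\cS R$. Therefore
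\begin{equation}\label{eq:omega}
\EE\,\omega_i\le C\|e_{h-1}\|_t+K^{-c}.
\end{equation}

By (b), we may apply Lemma~\ref{lem:stab} conditionally on $\cG$. Three events have to be discarded:
\begin{itemize}
\item the event $\max_lS_l>K^{3/4}$, of probability at most $CK\ell^{9/5}K^{-27/20}$ by Eq.~\eqref{eq:mom};
\item the event $\|f_i^\pm\|_t>\varepsilon$, of probability at most $K^{-c}$ by Eq.~\eqref{eq:b};
\item the event $G^c$.
\end{itemize}
By H\"older's inequality and Eq.~\eqref{eq:mom}, they contribute at most $K^{-c}$ to the mean spike counts. The same moment bound gives $\EE|\tilde n_i^\pm-n_i^\pm|\le K^{-c}$. Altogether,
\begin{equation}\label{eq:key}
\EE|\tilde n_i^\pm(t)-n_i^0(t)|+\EE|n_i^\pm(t)-n_i^0(t)|\le C\ell\,\EE\,\omega_i+K^{-c}.
\end{equation}

The counts $n_i^0$ are exactly solvable. Lemma~\ref{lem:lloyd} and Eq.~\eqref{eq:fix} give
\[
\big|\EE[n_i^0(t)\mid\cG]-R(t)\big|=\big|\Psi_t(\hat\mu[\bar s^-])-\Psi_t(\hat\mu[s])\big|\le C\omega_i .
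\]
To average over the block we use the von Bahr--Esseen inequality,
\begin{equation}\label{eq:vbe}
\EE\Big\|\sum_k\chi_k\Big\|^{q}\le C\sum_k\EE\|\chi_k\|^{q}\qquad(1\le q\le2),
\end{equation}
valid for independent centered variables in a Hilbert space~\cite{vBE,LT}. We take $q=9/5$ and use (c) and Eq.~\eqref{eq:mom}. The block average of $n_i^0(t)-\EE[n_i^0(t)\mid\cG]$ then has mean absolute value at most $C\ell M^{-4/9}+K^{-c}$, where the last term accounts for overlapping presynaptic sets. Combining these estimates,
\begin{equation}\label{eq:rec}
e_h(t)\le K^{-c}+C\ell\int_0^t(t-\sigma)\,e_{h-1}(\sigma)\,\dd\sigma .
\end{equation}

For $h\ge2H+1$ we iterate this inequality $H$ times, starting from $e_{h-H}\le C\ell$:
\[
e_h(t)\le K^{-c}\cosh\big(T\sqrt{C\ell}\big)+C\ell\,\frac{(C\ell T^2)^H}{(2H)!}.
\]
The hyperbolic cosine is $K^{o(1)}$. Since $H\ge\ell$, the last fraction is at most $e^{-H}\le1/K$ for large $K$. After decreasing $c$,
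\begin{equation}\label{eq:small}
\sup_{t\le T}e_h(t)\le K^{-c}\qquad(2H+1\le h\le3H).
\end{equation}

Now partition the whole network into blocks $L$, and take $A=L$ and $h=2H+2$. By Eqs.~\eqref{eq:sandwich} and \eqref{eq:small}, the population average of $\min(n_i(t),n_c)$ is within $2K^{-c}$ of $R(t)$ in mean. This average is nondecreasing and $R$ is Lipschitz. Markov's inequality on a time grid of mesh $K^{-c/3}$ therefore gives a uniform error $CK^{-c/3}$, outside an event of probability $CK^{-c/3}$. Finally, by Eq.~\eqref{eq:mom}, some neuron reaches the cap with probability at most
\[
CN\ell^{9/5}n_c^{-9/5}\le C\ell^{9/5}N^{-2/25}.
\]
This removes the cap and proves Eq.~\eqref{eq:main}.

\subsection{Distribution of membrane potentials}

Fix $t>0$ and $a\in\mathbb R$. Replace $\cH_t$ by $H^1[0,t]$ with the squared norm
\[
\int_0^t\big(|\psi'|^2+b|\psi|^2\big)+a|\psi(t)|^2 ,
\]
where $b>0$ is so large that this norm is equivalent to the usual one. Add the constant $b$ to every input.

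The Sturm--Liouville form in Lemma~\ref{lem:count} now has a free endpoint. If $\varphi(t)\ne0$, its domain is the old domain plus the multiples of $\varphi$. These two parts are orthogonal for the form, whose value at $\varphi$ has the sign of $a-V(t)$. The new eigenvalue count is therefore
\[
n(t)+\one\{V(t)>a\}.
\]
This remains true at a spike time, with $V(t)=+\infty$.

In the new space, each $\bB[\delta_\sigma]$ is still positive and of rank one, with trace at most $C$. Every eigenvalue count exceeds the old count for the same input by at most one. Hence the first equality in Eq.~\eqref{eq:lloyd}, Eq.~\eqref{eq:lip} and Lemma~\ref{lem:stab} hold with the same proofs, with a larger $\kappa$ and with the total variation in place of $\|\cdot\|_t$. We use them once, at depth $2H+2$. By Eq.~\eqref{eq:small}, $\EE\,\omega_i\le K^{-c}$ in the new norm as well, so the right side of Eq.~\eqref{eq:key} tends to zero for both the old and the new counts. Both counts are monotone in the input. Subtracting them gives
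\[
\EE\big|\one\{V_i(t)>a\}-\one\{V_i^0(t)>a\}\big|\to0,
\]
where $V_i^0$ is the voltage for the input $\mu_i^0$.

For a Cauchy input, $V(t)$ extends holomorphically to values of the $Z_k$ in the upper half-plane, and takes values in the upper half-plane. We apply Poisson's formula to the powers of $(V(t)-\ii)/(V(t)+\ii)$, interpolating the noise as before. This shows that, given $\cG$, the voltage $V_i^0(t)$ has law $\cC(w_i(t))$, where $w_i$ solves the Riccati equation of Lemma~\ref{lem:lloyd} for $\hat\mu[\bar s^-]$. Since $\bar s^-\to s$ in $L^1[0,t]$ in probability, $w_i(t)\to v(t)+\ii\pi r(t)$ in probability. The law of large numbers within each block, which applies by (c), completes the proof of Theorem~\ref{thm:main}. \qed

\section{Fast oscillations with low firing rates in noiseless networks}

We now look at identical deterministic neurons without delay, $\Delta=\Gamma=D=0$, and take $J>0$. Put $\gamma=g/\pi$. A fixed point of Eqs.~\eqref{eq:frm} with $r>0$ satisfies
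\[
v=-\gamma/2,\qquad s=r,\qquad\pi^2r^2+Jr=\bar\eta+\gamma^2/4 .
\]
These relations do not involve $\tau$, and coincide with those found in the white-noise approximation~\cite{Tonjes2026}. The characteristic polynomial is
\[
\tau\lambda^3+(1+2\gamma\tau)\lambda^2+\big[\gamma+\tau(\gamma^2+4\pi^2r^2)\big]\lambda+4\pi^2r^2+2Jr .
\]
By the Routh--Hurwitz criterion, a pair of complex eigenvalues has positive real part exactly when
\[
2\tau Jr>\gamma\big[(1+\gamma\tau)(1+2\gamma\tau)+8\pi^2\tau^2r^2\big].
\]
As $J\to\infty$ at fixed $g$, we have $r\to0$ and $Jr\to\bar\eta+\gamma^2/4$. For large enough $\bar\eta$ the instability therefore persists under arbitrarily strong inhibition. With external Cauchy noise the oscillatory region instead shrinks as $J$ grows~\cite{CM}. The difference is that fluctuations generated by the network weaken together with the firing rate.

\begin{proposition}\label{prop:osc}
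Let $\Delta=\Gamma=D=0$ and $g=\pi/\tau$. Fix $\bar\eta$ larger than, and sufficiently close to, $11/(4\tau^2)$. For all large $J$, Eqs.~\eqref{eq:frm} have an exponentially stable periodic orbit with $r,s>0$. Its period is close to $\sqrt2\,\pi\tau$, and the integral of $r$ over one period is $O(1/J)$.
\end{proposition}

The proof is in Appendix~\ref{app:hopf}. For a synaptic time constant of $5$~ms the frequency is about $45$~Hz. By Theorem~\ref{thm:main}, a network with large $K$ started on this orbit follows it for any prescribed number of cycles, with as few spikes per neuron and cycle as we wish.

The reduction of the population dynamics does not extend to single neurons. In an infinite all-to-all network whose neurons differ only in $\eta_i$ and in their initial voltage, the first two spike times of a neuron determine all later ones. Random wiring leaves no such constraint, even without noise.

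\begin{theorem}\label{thm:patterns}
Consider the network of Sec.~\ref{sec:model}, in either ensemble, with $D=0$ and any $\Delta,\Gamma\ge0$. Let $0<t_1<\dots<t_m<T$ and $\epsilon>0$. There is $q>0$ such that, with probability tending to one as $K\to\infty$, at least $qN$ neurons fire exactly $m$ spikes in $(0,T)$, with the $k$-th spike within $\epsilon$ of $t_k$ for every $k$.
\end{theorem}

The proof is in Appendix~\ref{app:patterns}. In particular, during a collective oscillation every finite sequence of fired and skipped cycles occurs in a positive fraction of the population. This fraction depends on the sequence and may be very small.

\section{Conclusions}

Clusella and Montbri\'o~\cite{CM} found that Cauchy heterogeneity and Cauchy noise enter the dynamics of a QIF population only through the sum $\Delta+\Gamma$. We have shown that frozen random wiring with Cauchy tails is a third equivalent form of disorder, which turns this sum into $\Delta+\Gamma+gs(t)$. Exact firing rate models thus apply to sparse excitatory--inhibitory networks that generate their own fluctuations. The whole weight distribution enters through two numbers, $J$ and $g$, and the self-consistent statistics of the spike trains are not needed to compute the firing rate or the voltage distribution.

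Several questions remain. Our proof uses $\tau>0$, so it does not cover the instantaneous pulses of Ref.~\cite{Tonjes2026}. It concerns bounded time intervals and Lorentzian initial voltages. In the Dale ensemble, both types of neuron have the same parameters and input statistics, and we have not tried to optimize the restriction $K\le N^{1/3}$. Finally, Theorem~\ref{thm:patterns} does not say that the network is chaotic or that its spike trains are close to Poissonian. Those properties are not determined by the FRM.

\appendix

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

We treat $\mu^+$. For $\mu^-$, replace $Z_l$ by $-Z_l$ in the definition of a strong synapse below. Put $x_l=\|d_l\|_t$, so that $x_l\le S_l$, $\bar x\le\omega$ and $\bar S\le C+\omega$. Let $G_0$ be the event that $|V_0|$, $|\eta|$ and all $|X_l|$, $|Z_l|$ are at most $K^2$. Then $\PP(G_0^c)\le C/K$.

If $\omega>1$, take $G=G_0$. By Eq.~\eqref{eq:weyl},
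\[
\cN_1(\mu^++f)\le\cN_{1/2}(\xi)+2\|\mu^++f-\xi\|_t ,
\]
whose mean on $G_0$ is at most $C\ell\bar S\le C\ell\omega$. Also $\EE\,\cN_1(\mu^0)\le C\bar S$ by Lemma~\ref{lem:lloyd}. This proves the claim in that case. From now on $\omega\le1$, and so $\bar S\le C$.

\subsection{Domination by Cauchy inputs}

Put $y_l=K/S_l\in[K^{1/4},K]$, and call synapse $l$ \emph{strong} if $y_l<Z_l\le K^2$. Let $\mu^1$ be obtained from $\mu^0$ by replacing $s_l^-$ with $s_l^+$ at the strong synapses. A \emph{hybrid} is an input in which this rule is applied only to a deterministic set of indices.

Comparing densities, for $y>0$ and $\hat y=\max(1,y)$,
\begin{equation}\label{eq:dom}
\one_{|Z|>y}\,\cC(z)(\dd Z)\le\frac{C}{\hat y}\,\cC(\ii\hat y)(\dd Z).
\end{equation}
Hence the law of the $l$-th term of a hybrid is bounded by the sum of two measures. One is the law of $Zs_l^-/K$ with $Z\sim\cC(z)$. The other is $C/y_l$ times the law of $Zs_l^+/K$ with $Z\sim\cC(\ii y_l)$.

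Taking the product over $l$, the law of a hybrid is bounded by a mixture of laws of Cauchy inputs, of total mass
\[
\prod_l(1+C/y_l)\le e^{C\bar S}\le C .
\]
In every component, each weight has half-width at least $\min(g,1)$ and each signal is at least $s_*$. All complex means are therefore sectorial. A term of the second kind adds at most $y_lS_l/K=1$ to $\|\hat\mu\|_t$, and $\sum_l1/y_l=\bar S$. So the integral of $\|\hat\mu\|_t$ against the mixture is at most $C$. These statements remain true if one or two terms are replaced by $Zs_l^-/K$ with $Z\sim\cC(\ii y)$ and $1\le y\le y_l$.

\subsection{Strong synapses}

We pass from $\mu^0$ to $\mu^1$ one index at a time. At step $l$, let $\nu$ be the current hybrid without its $l$-th term. Cover $(y_l,K^2]$ by at most $C\ell$ intervals $(y,2y]$ with $y\ge1$. When $|Z_l|\in(y,2y]$, the change in the count is at most
\[
F=\cN_1\Big(\nu+\frac{Z_ls_l^++2yd_l}{K}\Big)-\cN_1\Big(\nu+\frac{Z_ls_l^+-2yd_l}{K}\Big).
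\]
This quantity is nonnegative for every real $Z_l$. We may therefore use Eq.~\eqref{eq:dom} for $Z_l$, and the mixture for $\nu$. In each component the two complex means are sectorial, because $d_l\le s_l^+$, and they differ by $4yd_l/K$. By Eq.~\eqref{eq:lip},
\[
\EE\big[F\,\one_{y<|Z_l|\le2y}\big]\le\frac Cy\cdot\frac{yx_l}{K}.
\]
Summing over the intervals and over $l$,
\begin{equation}\label{eq:strong}
\EE|\cN_1(\mu^1)-\cN_1(\mu^0)|\le C\ell\omega .
\end{equation}

\subsection{Weak synapses}

Define
\[
a_l=\frac{x_l}{K}|Z_l|\one_{|Z_l|\le y_l},\qquad P=\sum_la_l ,
\]
so that $\EE P\le C\ell\omega$. On $G_0$,
\[
\mu^++f-\mu^1=\frac1K\sum_lY_ls_l^-+f_1,\qquad
\|f_1\|_t\le P+\frac1K\sum_l|Y_l|x_l+\varepsilon .
\]
Let $G$ be the part of $G_0$ on which
\[
\Big\|\frac1K\sum_lY_l\bB[s_l^-]\Big\|_{\rm HS}\le\varepsilon,\qquad
\frac1K\sum_l\big(|Y_l|-\EE|Y|\big)x_l\le\varepsilon ,
\]
where HS denotes the Hilbert--Schmidt norm. By Eq.~\eqref{eq:vbe}, both sums have $p$-th moment at most $C\sum_l(S_l/K)^p\le CK^{-(p-1)/4}$. Thus $\PP(G^c)\le K^{-c}$.

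Put $\theta_0=\ell\omega+3\varepsilon$. On $G$, the operators of $\mu^++f$ and $\mu^1$ differ in norm by at most $P+\theta_0$. Define the nondecreasing random function
\[
W(\theta)=\begin{cases}\cN_{1-\theta}(\mu^1)-\cN_{1+\theta}(\mu^1),&\theta\le1/2,\\ \cN_{1/2}(\mu^1),&\theta>1/2.\end{cases}
\]
On $G$ we then have
\begin{equation}\label{eq:W}
|\cN_1(\mu^++f)-\cN_1(\mu^1)|\le W(P+\theta_0)+4(P+\theta_0).
\end{equation}
For $P+\theta_0\le1/2$ this follows from the min--max principle. Otherwise it follows from $\cN_1(\mu^++f)\le\cN_{1/2}(\mu^1)+\cN_{1/4}(f_1)$, which holds by Eq.~\eqref{eq:weyl} because $\varepsilon\le1/4$.

Since $\cN_\lambda(\mu)=\cN_1(\mu/\lambda)$, Lemma~\ref{lem:lloyd} shows that the mean of $W(\theta)$ is at most $C\theta\|\hat\mu\|_t$ when $\mu^1$ is replaced by a Cauchy input with sectorial mean $\hat\mu$. This is an estimate of Wegner type~\cite{Wegner1981}. Domination gives $\EE\,W(\theta)\le C\theta$.

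It remains to handle the dependence between $W$ and $P$. The event $a_l>\theta/2$ means $K\theta/(2x_l)<|Z_l|\le y_l$, and
\[
a_l=\frac{x_l}{K}\int_0^{y_l}\one_{y<|Z_l|\le y_l}\,\dd y .
\]
We apply Eq.~\eqref{eq:dom} to these indicators and use the mixture for the other indices. Since $\int_0^{y_l}\dd y/\hat y\le C\ell$, we obtain, for $l\ne l'$,
\[
\EE\big[W(3\theta)\one_{a_l>\theta/2}\big]\le C\frac{x_l}{K},\qquad
\EE\big[W(3\theta)a_la_{l'}\big]\le C\theta\ell^2\frac{x_lx_{l'}}{K^2}.
\]
If $P>\theta$ and all $a_l\le\theta/2$, then $\sum_{l\ne l'}a_la_{l'}\ge P(P-\theta/2)\ge\theta^2/2$. Therefore
\[
\one_{P>\theta}\le\sum_l\one_{a_l>\theta/2}+\frac2{\theta^2}\sum_{l\ne l'}a_la_{l'},
\qquad\text{and so}\qquad
\EE\big[W(3\theta)\one_{P>\theta}\big]\le C\Big(\omega+\frac{\ell^2\omega^2}{\theta}\Big).
\]

As $W$ is nondecreasing and constant beyond $1/2$,
\[
W(P+\theta_0)\le W(2\theta_0)+\sum_{\theta}W(3\theta)\one_{P>\theta},
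\]
where $\theta$ runs over the values $2^k\theta_0\le1$, $k\ge0$. There are at most $C\ell$ of them. Hence
\[
\EE\,W(P+\theta_0)\le C\big(\theta_0+\ell\omega+\ell^2\omega^2/\theta_0\big)\le C\theta_0 .
\]
Together with Eqs.~\eqref{eq:strong} and \eqref{eq:W}, this proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:osc}}\label{app:hopf}

Rescaling time and the variables replaces $(\tau,g,J,\bar\eta)$ by $(1,\tau g,\tau J,\tau^2\bar\eta)$. We may thus take $\tau=1$ and $g=\pi$. In the variables $\tilde r=Jr$ and $\tilde s=Js$,
\[
\dot{\tilde r}=\tilde s+2\tilde rv,\qquad
\dot v=\bar\eta+v^2-\tilde s-\pi^2\tilde r^2/J^2,\qquad
\dot{\tilde s}=\tilde r-\tilde s .
\]
First drop the term in $J^{-2}$. The fixed point is $v=-1/2$, $\tilde r=\tilde s=\bar\eta+1/4$, with characteristic polynomial $\lambda^3+3\lambda^2+2\lambda+2\bar\eta+1/2$. At $\bar\eta=11/4$ the roots are $-3$ and $\pm\ii\sqrt2$, and the complex pair crosses the imaginary axis with $\dd\re\lambda/\dd\bar\eta=1/11$.

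At this value, in the coordinates $x=(\tilde r/3-1,\ v+1/2,\ \tilde s/3-1)$, the system is $\dot x=\mathsf Ax+\frac12Q(x,x)$, with
\[
\mathsf A=\begin{pmatrix}-1&2&1\\0&-1&-3\\1&0&-1\end{pmatrix},\qquad
Q(x,y)=(2x_1y_2+2x_2y_1,\ 2x_2y_2,\ 0).
\]
Let $\lambda=\ii\sqrt2$. Right and left eigenvectors are $\mathsf q=(1+\lambda,\ \lambda-1,\ 1)$ and $\mathsf p=(1+\lambda,\ 2,\ 2\lambda-1)$, with $\mathsf p\mathsf q=6\lambda-4$. Writing $\mathsf q^*$ for the complex conjugate of $\mathsf q$, we find
\begin{align*}
h_{11}&=-\mathsf A^{-1}Q(\mathsf q,\mathsf q^*)=(8/3,\ -2,\ 8/3),\\
h_{20}&=(2\lambda-\mathsf A)^{-1}Q(\mathsf q,\mathsf q)=\tfrac1{51}(-40+208\lambda,\ -174+48\lambda,\ 88+32\lambda).
\end{align*}
The first Lyapunov coefficient has the sign of~\cite{Kuznetsov}
\[
\re\frac{\mathsf p\,[2Q(\mathsf q,h_{11})+Q(\mathsf q^*,h_{20})]}{\mathsf p\mathsf q}
=\re\frac{1212-264\lambda}{51(6\lambda-4)}=-\frac{334}{187}.
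\]
The Hopf bifurcation is therefore supercritical. For $\bar\eta$ slightly above $11/4$ there is a hyperbolic attracting cycle near the fixed point, with period close to $\sqrt2\,\pi$. It persists when the term in $J^{-2}$ is restored and $J$ is large. On this cycle $\tilde r$ and $\tilde s$ are close to $3$, so $r=O(1/J)$. \qed

\section{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}

We use the construction above with horizon $T'=T+1$. A \emph{pattern} is the counting function of a finite subset of $(0,T')$. Call a pattern $\nu$ \emph{frequent} at depth $h$ if for every $\epsilon>0$ there is $q>0$ with the following property. With probability tending to one, uniformly over allowed $(L,A)$, at least $q|L|$ indices $i\in L$ have both $n_i^+$ and $n_i^-$ within $\epsilon$ of $\nu$ in $L^1(0,T')$. A pattern that is an $L^1$ limit of frequent patterns is frequent.

\begin{lemma}\label{lem:freq}
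Let $h\ge2H+2$, and let $\nu_1,\dots,\nu_k$, with $k\ge0$, be distinct patterns that are frequent at depth $h-1$. For any real $V_*$ and nonzero real $\alpha_1,\dots,\alpha_k$, the pattern $\nu$ produced by the deterministic input
\[
\mu_*=V_*\delta_0+\bar\eta-Js+\sum_j\alpha_j\cS\nu_j
\]
is frequent at depth $h$.
\end{lemma}

\begin{proof}
Fix a small $\theta>0$, with $\theta<|\alpha_j|/2$ for all $j$, and fix $i\in L$. Say that $l\in\partial i$ is in class $j$ if both $n_l^\pm$ are within $\theta$ of $\nu_j$. For small $\theta$ the classes are disjoint. By the hypothesis, fact (a), and Eqs.~\eqref{eq:mom}, \eqref{eq:omega} and \eqref{eq:small}, the following hold with probability tending to one: each class has at least $q_1K$ members for some fixed $q_1>0$, $\max_lS_l\le K^{3/4}$, and $\omega_i=o(1)$. We condition on such a realization of $\cG$.

Select one index in each class. Require $|Z_{il}/K-\alpha_j|<\theta$ for the index selected in class $j$, and $|Z_{il}|\le\theta K/S_l$ for all unselected indices. Different selections give disjoint events, and there are at least $(q_1K)^k$ of them. Each has probability at least a positive constant times
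\[
K^{-k}\prod_l\Big(1-\frac{CS_l}{\theta K}\Big)\ge K^{-k}e^{-C/\theta}.
\]
Their union therefore has probability bounded below, independently of $K$.

Condition on one of these events. The unselected weights are independent, with means $-J+o(1)$ and second moments at most $C\theta K/S_l$. Their contribution to $\bB[\mu_i^0]$ has mean $-J\bB[s]+o(1)$, and Hilbert--Schmidt variance at most $C\theta\bar S$. With probability at least $1/2$ it lies within $C\sqrt\theta$ of $-J\bB[s]$. The selected terms lie within $C\theta$ of $\alpha_j\bB[\cS\nu_j]$. Independently, and with positive probability, $V_i(0)$, $\eta_i$ and the path $\Xi_i$ lie within $\theta$ of $V_*$, $\bar\eta$ and $0$. Thus $\|\bB[\mu_i^0]-\bB[\mu_*]\|\le C\sqrt\theta$ on $\cH_{T'}$, with conditional probability bounded below.

The operators at earlier times are compressions of those at time $T'$. If $t$ is not a spike time of $\nu$, then $1$ is not an eigenvalue of $\bB[\mu_*]$ on $\cH_t$, and the count at time $t$ is unchanged by small perturbations. For perturbations of norm at most $1/2$, all counts are bounded by $\cN_{1/2}(\mu_*)$ at time $T'$. By dominated convergence, taking $\theta$ small ensures $\|n_i^0-\nu\|_{L^1}<\epsilon/2$.

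By fact (c) and the law of large numbers, this holds for a fixed positive fraction of the block, with probability tending to one. Equations~\eqref{eq:omega}, \eqref{eq:key} and \eqref{eq:small} give $\EE\|n_i^\pm-n_i^0\|_{L^1}\to0$, which completes the proof.
\end{proof}

We apply the lemma three times. With $k=0$, it gives a pattern $\nu_0$ that is frequent at depth $2H+2$.

Next we use $\nu_0$ with a large negative coefficient. Since $\cS\nu_0\ge s_*$, the current in $\mu_*$ is then negative on $(0,T')$, and the neuron fires at most once. Here $\varphi=\varphi_1-V_*\varphi_2$, where the fundamental solutions $\varphi_1,\varphi_2$ are positive for $t>0$. Choosing $V_*$ places the spike at any time, and $V_*=0$ gives no spike. So the empty pattern and all one-spike patterns are frequent at depth $2H+3$.

For the pattern $\nu$ with one spike at $t'$, and $D=0$,
\[
\cS\nu(t)-\cS0(t)=\tau^{-1}e^{-(t-t')/\tau}\one_{t>t'} .
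\]
These functions span a dense subspace of $L^1(0,T')$. A third application of the lemma, with the continuity shown in its proof, makes the pattern of every integrable current frequent at depth $2H+4$.

The pattern $\{t_1,\dots,t_m\}$ is of this kind. It is produced by $V_*=0$ and the current that equals $\pi^2/(4t_1^2)$ on $(0,t_1)$, equals $\pi^2/(t_{k+1}-t_k)^2$ on $(t_k,t_{k+1})$, and vanishes after $t_m$. A counting function sufficiently close to this pattern in $L^1(0,T+1)$ has exactly $m$ spikes before $T$, each within $\epsilon$ of its target. We partition the network into blocks, use Eq.~\eqref{eq:sandwich}, and remove the cap as before. This proves Theorem~\ref{thm:patterns}. \qed

\end{document}
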